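\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Robust distortion riskmetrics of large independent portfolios under symmetry, unimodality, and Wasserstein constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of $n$ independent risks whose marginal distributions have prescribed mean and variance, lie in a $2$-Wasserstein ball, and are optionally symmetric or symmetric unimodal. As $n\to\infty$ with the ball fixed, the possible limits of the standardized sum are exactly the laws of a normal variable with variance $1-\kappa$ plus an independent infinitely divisible variable with variance at most $\kappa$ and jumps of the prescribed shape. The reference distribution and the budget enter only through the explicit number $\kappa$. For $\kappa<1$, this gives the sharp $\sqrt n$ term of the worst case for all distortions of bounded variation satisfying the usual endpoint and square-integrability conditions, including Value-at-Risk. For $0<\kappa<1$, we solve the limiting problem for Expected Shortfall at levels at least $0.95$ without shape restrictions, and at least $0.99$ in the two symmetric classes. The worst case is a normal law convolved with a compound Poisson law having a single jump scale. Finally, for distortions that are Lipschitz near the endpoints and a reference satisfying the moment and shape constraints, the limiting cost of ambiguity is at most quadratic in a small Wasserstein radius, and we compute its coefficient.
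\end{abstract}

\section{Introduction}

Distributional information is usually collected for individual risks, while capital is held against their sum. Suppose that each of $n$ independent risks is only known to have a distribution in a set $\mathcal M$. For a risk functional $\rho$, the robust capital requirement is
\begin{equation}\label{eq:problem}
\sup\{\rho(X_1+\dots+X_n): X_1,\dots,X_n\text{ independent, with distributions in }\mathcal M\}.
\end{equation}
This paper asks how much of the uncertainty described by $\mathcal M$ survives diversification.

For $n=1$ and distortion riskmetrics, sharp answers are known for increasingly informative sets. Li et al.\ (2018) combined moments with shape restrictions for Range Value-at-Risk (RVaR). Bernard et al.\ (2024) combined moments with a Wasserstein ball, and Liu et al.\ (2025) extended their analysis to distortions of bounded variation and to unimodality. Our starting point is Liu, Zhang and Zuo (2026), who added symmetry, with or without unimodality, and determined the smallest feasible budget. Further results for Wasserstein-type balls are given by Liu, Wang and Wang (2026) and Liu, Vanduffel and Bernard (2026).

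In the portfolio applications of this literature, the ball is placed around the law of the portfolio loss or around a joint law, and independence is not imposed. Under independence, the quantile function of the sum is no longer linear in the marginal quantile functions. The projection and concave-envelope methods therefore do not apply to \eqref{eq:problem}. Independent sums under mean and variance constraints alone are considered by Li and Prokhorov (2024).

Since all marginals have the same known mean and variance, one might expect the central limit theorem to remove the ambiguity. The robust central limit theorem of Peng (2019) confirms this when the squared risks are uniformly integrable over $\mathcal M$. That condition fails for a $2$-Wasserstein ball. Bartl, Eckstein and Kupper (2021) obtain a limit for random walks with Wasserstein uncertainty, but with free means and under a different scaling, in which the uncertainty becomes a drift. To our knowledge, the asymptotics of \eqref{eq:problem} under joint moment and Wasserstein constraints have not been determined. Our contributions are as follows.

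First, we identify all limit laws of the standardized sum (Theorem~\ref{th:limit}). The ball forces a fraction $1-\kappa$ of the variance to become Gaussian and leaves the rest free to form jumps. The number $\kappa$ is a simple function of the budget in excess of the feasibility threshold. Hence, for each shape class, all references and budgets lead to one family of extremal problems indexed by $\kappa\in[0,1]$.

Second, for $0<\kappa<1$ we solve this infinite-dimensional problem for Expected Shortfall (ES) at levels $\alpha\ge0.95$ in the general class and $\alpha\ge0.99$ in the symmetric classes (Theorem~\ref{th:es}). Every maximizer has a single jump scale, so the sharp bound is found by a search over one parameter. At every other level, we show that a maximizer has finitely many jump scales.

Third, for distortions that are Lipschitz near the endpoints, we compute the first-order term of the limiting bound in $\kappa$ (Theorem~\ref{th:small}). When the reference satisfies the constraints, this term is quadratic in the radius. For a single risk, the cost of Wasserstein ambiguity is typically linear in the radius; see Bartl, Drapeau, Ob\l\'oj and Wiesel (2021).

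Several of our tools are classical. The limit theorem uses accompanying infinitely divisible laws (Gnedenko and Kolmogorov, 1954). Passing from independent sums to infinitely divisible laws, and then varying the L\'evy characteristics, is the approach to moment inequalities developed by Utev (1985) and Pinelis (2015). Convolutions of normal and Poisson laws are extremal in Pinelis (2014), for summands bounded above and smoother test functions. The key step here is an identity linking the optimal jump scales (Lemma~\ref{le:contact}), whose consequences hold uniformly in the size of the Gaussian component.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:limit} contains the limit theorem and the small-budget expansion, and Section~\ref{sec:es} treats ES. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:end} concludes. All proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

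\section{Problem formulation}\label{sec:setup}

Let $\mathcal M^2$ be the set of distributions with finite second moment, and let $G^{-1}$ be the left quantile function of $G$. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\E[X;A]=\E[X\mathbf 1_A]$. Throughout, $Z$ is standard normal, with density $\varphi$, survival function $\bar\Phi=1-\Phi$ and quantiles $z_\alpha$.

\subsection{Distortion riskmetrics}

For $g:[0,1]\to\R$ of bounded variation with $g(0)=0$, the distortion riskmetric of $X\sim G$ is
\[
\rho_g(X)=\rho_g(G)=\int_{-\infty}^0[g(1-G(x))-g(1)]\,dx+\int_0^\infty g(1-G(x))\,dx .
\]
It satisfies $\rho_g(a+bX)=ag(1)+b\rho_g(X)$ for $b>0$. If $G^{-1}$ is continuous, then $\rho_g(G)=\int_0^1G^{-1}(1-v)\,dg(v)$; see Wang et al.\ (2020).

As in Liu, Zhang and Zuo (2026), $\mathcal G_2$ consists of those $g$ that are continuous at $0$ and $1$ and whose concave and convex envelopes $g^*$ and $g_*$ have square-integrable derivatives. It contains every $g$ as above that is Lipschitz near both endpoints. This covers Value-at-Risk (VaR), RVaR, ES, Gini deviation and mean-median deviation. We also use
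\begin{equation}\label{eq:RU}
\ES_\alpha(X)=\min_{t\in\R}\Big\{t+\frac{\E(X-t)_+}{1-\alpha}\Big\},
\end{equation}
where the minimum is attained at the $\alpha$-quantile.

\subsection{Modeling distributional uncertainty}

The index $j\in\{\gen,s,us\}$ refers to general, symmetric, and symmetric unimodal distributions. Fix $\mu\in\R$, $\sigma>0$, and a reference $F\in\mathcal M^2$ with mean $\mu_F$ and standard deviation $\sigma_F>0$. Let $\mathcal M^j_\epsilon(\mu,\sigma)$ be the set of distributions $G$ of class $j$ with mean $\mu$, variance $\sigma^2$, and
\[
d_W^2(G,F)=\|G^{-1}-F^{-1}\|^2\le\epsilon .
\]
We write $V_n^j(g,\epsilon)$ for the value of \eqref{eq:problem} with $\rho=\rho_g$ and $\mathcal M=\mathcal M^j_\epsilon(\mu,\sigma)$. The marginals need not be identical.

The centered quantile functions of class $j$ form a closed convex cone $\mathcal C_j\subset L^2(0,1)$; for $j=us$, see Liu, Zhang and Zuo (2026, Lemma~4.1). Write the projection of $F^{-1}$ onto $\mathcal C_j$ as $b_jq_j$, where $\|q_j\|=1$. We have $b_j>0$, because $F^{-1}$ has positive inner product with $v\mapsto2v-1$, which lies in $\mathcal C_j$. In particular,
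\[
b_{\gen}=\sigma_F,\qquad b_s=\tfrac12\|F^{-1}-F^{-1}(1-\cdot)\|.
\]

Set $A_F=(\mu_F-\mu)^2+\sigma_F^2+\sigma^2$. If $G^{-1}=\mu+\sigma q$ with $q\in\mathcal C_j$ and $\|q\|=1$, then
\begin{equation}\label{eq:dist}
d_W^2(G,F)=A_F-2\sigma\langle F^{-1},q\rangle,\qquad \langle F^{-1},q\rangle\le b_j\langle q_j,q\rangle,
\end{equation}
with equality for $q=q_j$. The feasibility threshold is therefore $\epsilon_j=A_F-2\sigma b_j$. For $\epsilon\ge\epsilon_j$, define
\begin{equation}\label{eq:kappa}
c=\Big(1-\frac{\epsilon-\epsilon_j}{2\sigma b_j}\Big)_+,\qquad \kappa=1-c^2 .
\end{equation}
Since $\langle F^{-1},q\rangle\ge0$ always holds, the Wasserstein constraint is equivalent to $\langle F^{-1},q\rangle\ge cb_j$. We have $\kappa=1$ exactly when $\epsilon\ge A_F$, in which case the constraint is void.

\subsection{Infinitely divisible laws}

Let $\xi=1$ for $j=\gen$, let $\xi$ be a uniform random sign for $j=s$, and let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$ for $j=us$. Thus $\E\xi^2=1$. A centered variable is of class $j$ if and only if it is distributed as $R\xi$ with $R$ independent of $\xi$. For $j=us$, this is Khintchine's theorem (Dharmadhikari and Joag-Dev, 1988).

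For a finite measure $K$ on $\R$, let $J_K$ be the centered infinitely divisible variable with
\[
\log\E e^{i\omega J_K}=\int\psi(\omega,r)\,K(dr),\qquad
\psi(\omega,r)=\frac{\E[e^{i\omega r\xi}-1-i\omega r\xi]}{r^2},\quad \psi(\omega,0)=-\frac{\omega^2}2 .
\]
It has variance $K(\R)$, and jumps $r\xi$ occur at rate $r^{-2}K(dr)$. We call $r$ the \emph{jump scale}. With $Z$ independent of $J_K$, define
\[
\mathcal L^j(\kappa)=\big\{\text{law of }\sqrt{1-\kappa}\,Z+J_K:\ K(\R)\le\kappa\big\}.
\]
The function $\psi(\omega,\cdot)$ is continuous and vanishes at infinity. Hence vague convergence of measures $K$ of bounded mass implies weak convergence of $J_K$, and $\mathcal L^j(\kappa)$ is weakly compact.

We need two standard identities (Houdr\'e et al., 1998). Put
\[
\mathcal A_rh(x)=\frac{\E[h(x+r\xi)-h(x)-r\xi h'(x)]}{r^2},\qquad
\mathcal B_rh(x)=\frac{\E[\xi\{h'(x+r\xi)-h'(x)\}]}{r},
\]
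with $\mathcal A_0h=h''/2$ and $\mathcal B_0h=h''$. Suppose that $h''$ is the Fourier transform of an integrable function, and let $K_\eta=(1-\eta)K+\eta K'$. Then
\begin{align}
\frac{d}{d\eta}\E h(J_{K_\eta})&=\int\E[\mathcal A_rh(J_{K_\eta})]\,(K'-K)(dr),\label{eq:interp}\\
\E[J_Kh'(J_K)]&=\int\E[\mathcal B_rh(J_K)]\,K(dr).\label{eq:stein}
\end{align}
Both are immediate for affine $h$ and for $h(x)=e^{i\omega x}$, and they extend by Fubini's theorem.

\section{Robust distortion riskmetrics of large portfolios}\label{sec:limit}

\subsection{Limit laws and sharp bounds}

We first show that the ball allows at most a fraction $\kappa$ of the variance to move far into the tails.

\begin{lemma}\label{le:visible}
Let $\epsilon\ge\epsilon_j$. Then
\[
\lim_{T\to\infty}\ \inf\ \E[R^2;|R|\le T]\ge c^2,
\]
where the infimum is over all $R$, independent of $\xi$, for which the law of $\mu+\sigma R\xi$ belongs to $\mathcal M^j_\epsilon(\mu,\sigma)$.
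\end{lemma}

The next lemma lets us pass to the limit even though variance can be lost.

\begin{lemma}\label{le:cont}
Let $g\in\mathcal G_2$, and let $G_n\to G$ weakly, with all second moments at most $1$. If $g$ is continuous or $G$ is strictly increasing on $\R$, then $\rho_g(G_n)\to\rho_g(G)$.
\end{lemma}

\begin{theorem}\label{th:limit}
Let $j\in\{\gen,s,us\}$ and $\epsilon\ge\epsilon_j$, and define $\kappa$ by \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] For each $n$, let $X_{n,1},\dots,X_{n,n}$ be independent with distributions in $\mathcal M^j_\epsilon(\mu,\sigma)$. Every subsequential weak limit of
\[
S_n=\frac{1}{\sigma\sqrt n}\sum_{i=1}^n(X_{n,i}-\mu)
\]
belongs to $\mathcal L^j(\kappa)$. Conversely, every law in $\mathcal L^j(\kappa)$ is the limit of $S_n$ for some such array whose entries are identically distributed within each row.
\item[(ii)] Let $g\in\mathcal G_2$, and suppose that $\kappa<1$ or that $g$ is continuous. Then
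\[
V_n^j(g,\epsilon)=n\mu g(1)+\sigma\sqrt n\,V^j(g,\kappa)+o(\sqrt n),\qquad
V^j(g,\kappa):=\max_{G\in\mathcal L^j(\kappa)}\rho_g(G).
\]
\end{enumerate}
\end{theorem}

Thus the normal approximation is uniformly valid only at the feasibility threshold. The proof also describes nearly worst-case marginals. They consist mostly of the nearest feasible distribution, shrunk about its mean by a factor close to $c$. Deviations of order $\sqrt n$ are added with probability of order $1/n$. Best-case bounds follow by replacing $g$ with $-g$.

\begin{remark}[Heterogeneous portfolios]
Consider finitely many groups of risks of the same class $j$, each with its own $(F,\mu,\sigma,\epsilon)$ and hence its own $\kappa_k$. Suppose that the group sizes tend to infinity and that the variance shares tend to $w_k$. Then the limit laws form $\mathcal L^j(\sum_kw_k\kappa_k)$. Indeed, by part~(i) they are the laws of $\sum_k\sqrt{w_k}\,Y_k$, where the $Y_k$ are independent with laws in $\mathcal L^j(\kappa_k)$. The measures $K$ add under convolution, and any $K$ can be split in proportion to $w_k\kappa_k$.
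\end{remark}

\subsection{Explicit bounds for small budgets}

For $r\neq0$, define
\[
D_r(x)=\frac{\E[\bar\Phi(x-r\xi)-\bar\Phi(x)-r\xi\varphi(x)]}{r^2}-\frac{x\varphi(x)}2,
\]
and set $D_0=0$. This is the rate at which the survival function changes when Gaussian variance is exchanged for jumps of scale $r$.

\begin{theorem}\label{th:small}
Let $g$ be of bounded variation, with $g(0)=0$, and Lipschitz near $0$ and near $1$. As $\kappa\downarrow0$,
\[
V^j(g,\kappa)=\rho_g(Z)+\kappa\,\Gamma_j(g)+o(\kappa),\qquad
\Gamma_j(g)=\sup_{r\in\R}\int_0^1\frac{D_r(z_{1-v})}{\varphi(z_{1-v})}\,dg(v)\in[0,\infty).
\]
\end{theorem}

If $F$ is itself of class $j$ with mean $\mu$ and variance $\sigma^2$, then $\kappa=\epsilon/\sigma^2-\epsilon^2/(4\sigma^4)$ for $\epsilon\le2\sigma^2$. Letting first $n\to\infty$ and then $\epsilon\downarrow0$, the cost of ambiguity per unit of $\sqrt n$ is $\Gamma_j(g)\epsilon/\sigma+o(\epsilon)$. Recall that the radius of the ball is $\sqrt\epsilon$.

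For $\mathrm{VaR}_\alpha$, the coefficient is $\sup_rD_r(z_\alpha)/\varphi(z_\alpha)$. For ES in the general class, the supremum has a closed form.

\begin{corollary}\label{co:es}
For $\ES_\alpha$ with $1/2<\alpha<1$,
\[
\Gamma_{\gen}=\frac1{1-\alpha}\Big(\frac{2\alpha-1}{4z_\alpha}-\frac{\varphi(z_\alpha)}2\Big),
\]
and the supremum is attained at $r=2z_\alpha$.
\end{corollary}

\section{Worst-case Expected Shortfall}\label{sec:es}

We now fix any $\kappa\in(0,1)$, that is, any budget $\epsilon_j<\epsilon<A_F$. The first step is an optimality condition that holds at every level.

\begin{proposition}\label{pr:kkt}
Let $\alpha,\kappa\in(0,1)$, and let $Y=cZ+J_K$ maximize $\ES_\alpha$ over $\mathcal L^j(\kappa)$. Let $t$ be the $\alpha$-quantile of $Y$, and set $u_+(x)=\E(Y+x-t)_+$. Then $K(\R)=\kappa$, and $K$ is supported on the set of maximizers of $r\mapsto\mathcal A_ru_+(0)$. This set is finite.
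\end{proposition}

The function $u_+$ depends on $K$, so the condition does not identify $K$ directly. The next theorem shows that, at high levels, it forces a single jump scale. For $a>0$, write
\[
Y_a=\sqrt{1-\kappa}\,Z+a\Big(\sum_{k=1}^{N}\xi_k-\frac{\kappa}{a^2}\E\xi\Big),
\]
where $N$ is Poisson with mean $\kappa/a^2$, the $\xi_k$ are copies of $\xi$, and all variables are independent.

\begin{theorem}\label{th:es}
Let $0<\kappa<1$. Suppose that $j=\gen$ and $0.95\le\alpha<1$, or that $j\in\{s,us\}$ and $0.99\le\alpha<1$. Then every maximizer of $\ES_\alpha$ over $\mathcal L^j(\kappa)$ is the law of $Y_a$ for some $a>0$. Consequently, for $\epsilon_j<\epsilon<A_F$, the worst-case $\ES_\alpha$ of the sum of $n$ independent risks with distributions in $\mathcal M^j_\epsilon(\mu,\sigma)$ is
\[
n\mu+\sigma\sqrt n\,\max_{a>0}\ES_\alpha(Y_a)+o(\sqrt n).
\]
\end{theorem}

The worst-case jumps equal $a$ in the general class and $\pm a$ under symmetry. Under symmetric unimodality, they are uniform on $[-\sqrt3a,\sqrt3a]$. The standard normal law belongs to $\mathcal L^j(\kappa)$ but is not of this form. At these levels, the normal approximation therefore understates the worst case by an amount of order $\sqrt n$.

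For $j=\gen$, put $\Pi(y)=\varphi(y)-y\bar\Phi(y)$. By \eqref{eq:RU}, the limiting coefficient is
\begin{equation}\label{eq:explicit}
\max_{a>0}\min_{t\in\R}\Big\{t+\frac{c}{1-\alpha}\sum_{k\ge0}e^{-\kappa/a^2}\frac{(\kappa/a^2)^k}{k!}\,\Pi\Big(\frac{t+\kappa/a-ka}{c}\Big)\Big\}.
\end{equation}

\section{Numerical examples}\label{sec:num}

The values in this section are rounded evaluations of the formulas above and are not used in the proofs. Take $F=N(0,1)$, $\mu=0$, $\sigma=1$, and ES at level $\alpha=0.975$. Then $c=1-\epsilon/2$ for $\epsilon\le2$, and $\ES_\alpha(Z)\approx2.34$.

For a single risk in the general class, the bound of Bernard et al.\ (2024) at an active budget can be written as
\[
c\,\ES_\alpha(Z)+\sqrt\kappa\,\sqrt{\alpha/(1-\alpha)-\ES_\alpha(Z)^2}.
\]
At $\epsilon=0.2$, where $\kappa=0.19$, this is about $4.63$. The large-portfolio coefficient \eqref{eq:explicit} is about $3.07$, with $a\approx4$. Per unit of standard deviation, diversification removes about two thirds of the cost of ambiguity. The proportion removed tends to one as $\epsilon\downarrow0$.

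At the same level, Theorem~\ref{th:small} gives
\[
\Gamma_{\gen}\approx3.68,\qquad\Gamma_s\approx1.37,\qquad\Gamma_{us}\approx1.24 .
\]
Symmetry thus accounts for most of the gain from shape information. Liu, Zhang and Zuo (2026) observed the same pattern in their single-risk simulations.

\section{Conclusion}\label{sec:end}

In a large independent portfolio with known marginal means and variances, a $2$-Wasserstein budget acts as a bound on the share of variance carried by jumps. Shape restrictions determine the form of those jumps. This gives sharp asymptotic bounds for distortion riskmetrics, explicit worst cases for ES at the stated levels, and an expansion for small budgets.

The results are asymptotic in $n$, and we give no rate of convergence. The thresholds $0.95$ and $0.99$ come from our estimates. Whether a single jump scale is optimal at lower levels, or for VaR, is left open.

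\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bartl, D., Drapeau, S., Ob\l\'oj, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 20210176.

Bartl, D., Eckstein, S. and Kupper, M. (2021). Limits of random walks with distributionally robust transition probabilities. \emph{Electron. Commun. Probab.} 26.

Bernard, C., Pesenti, S. M. and Vanduffel, S. (2024). Robust distortion risk measures. \emph{Math. Finance} 34, 774--818.

Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

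Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, L., Shao, H., Wang, R. and Yang, J. (2018). Worst-case Range Value-at-Risk with partial information. \emph{SIAM J. Financial Math.} 9, 190--218.

Li, Z. and Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.

Liu, P., Vanduffel, S. and Bernard, C. (2026). Robust distortion riskmetrics over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021.

Liu, P., Vanduffel, S., Xia, Y. and Yao, J. (2025). Robust distortion risk metrics with Wasserstein and unimodal constraints. arXiv:2511.08662.

Liu, P., Zhang, Y. and Zuo, B. (2026). Robust distortion riskmetrics under symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003.

Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

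Peng, S. (2019). \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.

Pinelis, I. (2014). On the Bennett--Hoeffding inequality. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 15--27.

Pinelis, I. (2015). Exact Rosenthal-type bounds. \emph{Ann. Probab.} 43, 2511--2544.

Utev, S. A. (1985). Extremal problems in moment inequalities (in Russian). \emph{Trudy Inst. Mat.} 5, 56--75.

Wang, Q., Wang, R. and Wei, Y. (2020). Distortion riskmetrics on general spaces. \emph{ASTIN Bull.} 50, 827--851.

\endgroup

\appendix

\section{Proofs of the main results in Section~\ref{sec:limit}}\label{app:A}

\subsection{Proof of Lemma~\ref{le:visible}}

Let $q$ be the quantile function of $R\xi$. By \eqref{eq:dist} and the Cauchy--Schwarz inequality,
\[
c\le\langle q_j,q\rangle\le\|q\mathbf 1_{\{q^2\le T\}}\|+\|q_j\mathbf 1_{\{q^2>T\}}\|.
\]
The set $\{q^2>T\}$ has measure at most $1/T$, so the last term tends to zero uniformly in $q$. Since $\E R^2=1$,
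\[
\|q\mathbf 1_{\{q^2\le T\}}\|^2\le\E[R^2;|R|\le T]+T\,\Pb(|R|>T)\le\E[R^2;|R|\le T]+1/T .
\]
The claim follows. \qed

\subsection{Proof of Lemma~\ref{le:cont}}

Let $\gamma=|(g^*)'|+|(g_*)'|\in L^2(0,1)$. The envelopes are absolutely continuous and agree with $g$ at the endpoints. Hence $|g(v)|\le\int_0^v\gamma$ and $|g(1)-g(v)|\le\int_v^1\gamma$. For any distribution $H$ with second moment at most $1$ and any $T>1$,
\[
\int_T^\infty|g(1-H(x))|\,dx\le\int_0^1\gamma(v)\,(H^{-1}(1-v)-T)_+\,dv\le\|\gamma\mathbf 1_{(0,T^{-2})}\|.
\]
This tends to zero as $T\to\infty$, uniformly in $H$. The left tail is treated in the same way.

The function $g$ has countably many discontinuities. Under either hypothesis, $g(1-G_n(x))\to g(1-G(x))$ for all but countably many $x$. Bounded convergence on $[-T,T]$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:limit}}

\emph{Necessity in (i).} Represent $(X_{n,i}-\mu)/\sigma$ as $R_{n,i}\xi$, and define the probability measures
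\[
K_n(\Lambda)=\frac1n\sum_{i=1}^n\E\big[R_{n,i}^2;\ R_{n,i}/\sqrt n\in\Lambda\big].
\]
Let $\phi_{n,i}$ be the characteristic function of the $i$th summand of $S_n$. The summands are centered, so
\[
\sum_i(\phi_{n,i}(\omega)-1)=\int\psi(\omega,r)K_n(dr),\qquad|\phi_{n,i}(\omega)-1|\le\frac{\omega^2}{2n}.
\]
Comparing $\prod_i\phi_{n,i}$ with $\prod_ie^{\phi_{n,i}-1}$ factor by factor gives, for each $\omega$,
\begin{equation}\label{eq:accomp}
\E e^{i\omega S_n}=\E e^{i\omega J_{K_n}}+O(1/n).
\end{equation}

Every subsequence has a further subsequence along which $K_n$ converges vaguely to some $\widetilde K$ of mass at most $1$. Along it, $S_n\to J_{\widetilde K}$ in law. For each $\delta>0$, Lemma~\ref{le:visible} gives
\[
\widetilde K([-\delta,\delta])\ge\limsup K_n([-\delta,\delta])\ge c^2 .
\]
Thus $\widetilde K=c^2\delta_0+K$ with $K\ge0$ and $K(\R)\le\kappa$. The limit is the law of $cZ+J_K$.

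\emph{Sufficiency in (i).} If $\kappa=0$, use the quantile $\mu+\sigma q_j$ and the classical central limit theorem. Suppose $\kappa>0$. By a diagonal argument, the set of attainable limits is weakly closed. It therefore suffices to attain $c'Z+J_K$, where $c'>c$, the support of $K$ is a finite subset of $\R\setminus\{0\}$, and $\zeta:=1-c'^2-K(\R)>0$. Such laws are dense in $\mathcal L^j(\kappa)$.

Let $R^0\xi$ have quantile function $q_j$. Define $R_n$ to equal
\begin{itemize}
\item $r\sqrt n$ with probability $K(\{r\})/(nr^2)$, for each $r\in\supp K$;
\item $n^2$ with probability $\zeta/n^4$;
\item an independent copy of $c'R^0$ otherwise.
\end{itemize}
Then $R_n\xi$ is of class $j$, its mean tends to $0$, and its variance tends to $1$. Let $q^{(n)}\in\mathcal C_j$ be the quantile function of its standardization. We have $q^{(n)}\to c'q_j$ almost everywhere. Since $\|q^{(n)}\|=1$, the convergence also holds weakly in $L^2$. Thus $\langle F^{-1},q^{(n)}\rangle\to c'b_j>cb_j$, and $\mu+\sigma q^{(n)}$ is feasible for large $n$. For these marginals, $K_n\to c'^2\delta_0+K$ vaguely, and \eqref{eq:accomp} gives the required limit.

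\emph{Part (ii).} We have $\rho_g(\sum_iX_{n,i})=n\mu g(1)+\sigma\sqrt n\rho_g(S_n)$. If $\kappa<1$, every law in $\mathcal L^j(\kappa)$ has a positive density. Lemma~\ref{le:cont} therefore applies under either hypothesis, and the maximum over the compact set $\mathcal L^j(\kappa)$ exists. Applying the necessity part to nearly optimal arrays gives the upper bound. Applying the sufficiency part to a maximizer gives the lower bound. \qed

\subsection{Proof of Theorem~\ref{th:small}}

\emph{Step 1: expansion of the survival function.} By Taylor's formula,
\begin{equation}\label{eq:taylor}
\mathcal A_rh(x)=\E\int_0^1(1-v)\xi^2h''(x+vr\xi)\,dv=\int h''(x+y)\,k_r(dy),
\end{equation}
where $k_r$ is a measure of mass $1/2$. Let $K(\R)\le\kappa\le1/2$. Let $S_\eta$ be the survival function of $cZ+J_{K_\eta}$, with $K_\eta=(1-\eta)\kappa\delta_0+\eta K$, so that $S_0=\bar\Phi$. The signed measure $\chi=\int k_r\,(K-\kappa\delta_0)(dr)$ has total variation at most $\kappa$. By \eqref{eq:interp},
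\[
\partial_\eta S_\eta=S_\eta''*\chi,\qquad\partial_\eta^2S_\eta=S_\eta''''*\chi*\chi .
\]
Because $c^2\ge1/2$, the $L^1(\R)$ and supremum norms of $S_\eta''''$ are bounded by absolute constants.

Set $D_{\pm\infty}(x)=-x\varphi(x)/2$, and let $\pi$ be the probability measure on $[-\infty,\infty]$ obtained from $K/\kappa$ by placing the missing mass at $\infty$. Since $\bar\Phi''*k_r=D_r-D_\infty$, we obtain
\begin{equation}\label{eq:expand}
S_1=\bar\Phi+\kappa D_\pi+O(\kappa^2),\qquad D_\pi:=\int D_r\,\pi(dr),
\end{equation}
in both norms and uniformly in $K$. The map $r\mapsto D_r$ is continuous on $[-\infty,\infty]$ in both norms. At finite $r$, this follows from \eqref{eq:taylor}. At infinity, it follows because $D_r-D_\infty=O(1/|r|)$ in both norms.

\emph{Step 2: expansion of the risk.} Take $\kappa_n\downarrow0$ and $G_n\in\mathcal L^j(\kappa_n)$ whose measures $\pi_n$ converge weakly to some $\pi$. By \eqref{eq:expand}, $(\Phi-G_n)/\kappa_n\to D_\pi$ in both norms. We claim that
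\begin{equation}\label{eq:deriv}
\frac{\rho_g(G_n)-\rho_g(Z)}{\kappa_n}\longrightarrow\int_0^1\frac{D_\pi(z_{1-v})}{\varphi(z_{1-v})}\,dg(v).
\end{equation}
Split $g$ into a Lipschitz function and a function that vanishes near both endpoints.

For Lipschitz $g$, we may replace $1-G_n$ by $\bar\Phi+\kappa_nD_\pi$ at a cost $o(\kappa_n)$, after extending $g$ to a Lipschitz function on $\R$. Dominated convergence then gives the limit $\int g'(\bar\Phi(x))D_\pi(x)\,dx$, which is the right side of \eqref{eq:deriv}.

For $g$ vanishing near the endpoints, we use the quantile representation of $\rho_g$. The uniform expansion gives $(G_n^{-1}(v)-z_v)/\kappa_n\to D_\pi(z_v)/\varphi(z_v)$, uniformly on compact subsets of $(0,1)$. This proves \eqref{eq:deriv}.

The right side of \eqref{eq:deriv} is the $\pi$-average of a continuous function on $[-\infty,\infty]$ whose maximum is $\Gamma_j(g)$. This maximum is finite, and it is nonnegative because $D_0=0$. Applying \eqref{eq:deriv} along subsequences of maximizers gives the upper bound. The choice $K=\kappa\delta_r$ gives the lower bound. \qed

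\subsection{Proof of Corollary~\ref{co:es}}

Let $z=z_\alpha$ and $u(x)=\E(Z+x-z)_+$. Integrating $D_r$ over $(z,\infty)$ gives
\[
(1-\alpha)\Gamma_{\gen}=\sup_r\mathcal A_ru(0)-\varphi(z)/2 .
\]
Put $\theta=(2\alpha-1)/(4z)$ and $e(x)=u(0)+u'(0)x+\theta x^2-u(x)$. Then $e'(0)=e'(z)=0$ and $e''(x)=2\theta-\varphi(z-x)$. Hence $e$ is symmetric about $z$, and $e'$ is concave on $(-\infty,z]$. It follows that $e'\le0$ on $(-\infty,0]$ and $e'\ge0$ on $[0,z]$. Thus $e\ge0$ and $e(2z)=e(0)=0$, so the supremum equals $\theta$ and is attained at $2z$. \qed

\section{Proofs of the main results in Section~\ref{sec:es}}\label{app:B}

Throughout, $p=1-\alpha$, $Y=cZ+J_K$ is a maximizer, $t$ is its $\alpha$-quantile, and $f$ is its density. Since $f$ is a mixture of normal densities with variance $c^2>0$, it is positive and extends to an entire function.

\subsection{Proof of Proposition~\ref{pr:kkt}}

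By \eqref{eq:taylor},
\[
m(r):=\mathcal A_ru_+(0)=\E\int_0^1(1-v)\xi^2f(t-vr\xi)\,dv
\]
is positive and real analytic. Since $0\le u_+'\le1$, we also have $m(r)\le1/|r|$. Hence $m$ has finitely many maximizers.

Let $K'(\R)\le\kappa$, $K_\eta=(1-\eta)K+\eta K'$ and $Y_\eta=cZ+J_{K_\eta}$, and let $t_\eta$ be the $\alpha$-quantile of $Y_\eta$. By optimality and \eqref{eq:RU},
\[
0\ge p\,[\ES_\alpha(Y_\eta)-\ES_\alpha(Y)]\ge\E(Y_\eta-t_\eta)_+-\E(Y-t_\eta)_+ .
\]
As $\eta\downarrow0$, we have $t_\eta\to t$, and the densities of $Y_\eta$ converge uniformly to $f$. Dividing by $\eta$ and using \eqref{eq:interp} gives $\int m\,dK'\le\int m\,dK$. Taking $K'=\kappa\delta_r$, with $r$ a maximizer of $m$, proves the result. \qed

\subsection{Auxiliary lemmas}

Assume $\alpha>1/2$. Let $\ell(y)=(y-t)_+$ if $j=\gen$, and $\ell(y)=(|y|-t)_+$ otherwise; in the latter case $t>0$. Set
\[
u(x)=\E\ell(Y+x),\qquad\theta=\max_r\mathcal A_ru(0)>0,\qquad e(x)=u(0)+u'(0)x+\theta x^2-u(x).
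\]
In the symmetric classes, $u(x)=u_+(x)+u_+(-x)$, so $\mathcal A_ru(0)=2m(r)$. In all cases, Proposition~\ref{pr:kkt} gives
\begin{equation}\label{eq:contact}
\E e(r\xi)\ge0\ \text{ for all }r,\text{ with equality on }\supp K,\qquad e''(0)=0\ \text{ if }0\in\supp K.
\end{equation}
Differentiating at the points of equality shows that $\mathcal B_ru(0)=2\theta$ on $\supp K$.

For a Borel set $\Lambda$, let $J_\Lambda$ be the independent component of $J_K$ corresponding to the restriction of $K$ to $\Lambda$. By \eqref{eq:stein} and Gaussian integration by parts,
\begin{equation}\label{eq:parts}
\E[J_\Lambda\ell'(Y+x)]=\int_\Lambda\mathcal B_ru(x)K(dr),\qquad\E[cZ\ell'(Y+x)]=c^2u''(x).
\end{equation}
In particular,
\begin{equation}\label{eq:parts0}
\E[J_\Lambda\ell'(Y)]=2\theta K(\Lambda),\qquad\E[cZ\ell'(Y)]=2\theta c^2-c^2e''(0).
\end{equation}

In the rest of this subsection, $j\in\{\gen,s\}$. For $j=s$, we symmetrize $K$, which does not change $J_K$, and we may then use the formulas with $\xi=1$. In both cases $e\ge0$ and $e''\le2\theta$, and $e=e'=0$ on $C:=\supp K\cup\{0\}$. The inequality $0\le e(x+y)\le e(x)+e'(x)y+\theta y^2$ for all $y$ implies $(e')^2\le4\theta e$. Hence
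\begin{equation}\label{eq:ebounds}
e(a+r)\le\theta r^2,\qquad|e'(a+r)|\le2\theta|r|,\qquad e''(a)\ge0\qquad(a\in C,\ r\in\R).
\end{equation}
If both $a$ and $r$ lie in $C$, then $e(a+r)\le\theta\min\{a^2,r^2\}\le\theta|ar|$.

\begin{lemma}\label{le:contact}
Let $j\in\{\gen,s\}$ and $a\in\supp K$.
\begin{enumerate}
\item[(i)] We have $c^2e''(0)\le\theta a^2/4$.
\item[(ii)] If $a>0$, then
\[
\theta a^2\Big(t-\frac a2\Big)\le c^2e''(0)a+\int_{r<0}\frac{e(a+r)}{|r|}K(dr)+2tpa\,\mathbf 1_{\{j=s\}}.
\]
\item[(iii)] If $j=\gen$ and $a<0$, then $t|a|\le K((-\infty,0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $a=0$ is in \eqref{eq:contact}, and the case $a<0$ follows by reflecting the argument below. Let $a>0$. The function $u''$ is a positive combination of normal densities with variance $c^2$, so $c^2e''''=-c^2u''''\le u''$. Integrating by parts, with $e=e'=0$ at $0$ and $a$, gives
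\[
c^2e''(0)=c^2\int_0^ax\Big(1-\frac xa\Big)^2e''''(x)\,dx\le\frac14\int_0^a(a-x)u''(x)\,dx=\frac{\theta a^2}4 .
\]

(ii), (iii) Write $\mathcal Sh=c^2h''+\int\mathcal B_rh\,K(dr)$. By \eqref{eq:parts}, $\mathcal Su(x)=\E[Y\ell'(Y+x)]$. Computing this expectation from the definition of $\ell$ gives
\[
\mathcal Su(x)=u(x)+(t-x)u'(x)+2t\,\Pb(Y>t+x)\mathbf 1_{\{j=s\}}.
\]
Substitute the definition of $e$, and determine the constant term from $\mathcal Se(0)=c^2e''(0)$. This yields
\[
e(x)+(t-x)e'(x)-\mathcal Se(x)=\theta x(2t-x)-c^2e''(0)-2t\,[p-\Pb(Y>t+x)]\mathbf 1_{\{j=s\}}.
\]
Integrating from $0$ to $a$, and using $e=e'=0$ on $C$, we obtain the identity
\begin{equation}\label{eq:key}
\int_{r\ne0}\frac{e(a+r)}rK(dr)=2\int_0^ae+\frac{\theta a^3}3-\theta ta^2+c^2e''(0)a+2t\,\mathbf 1_{\{j=s\}}\int_0^a[p-\Pb(Y>t+x)]\,dx .
\end{equation}
For $a>0$, \eqref{eq:ebounds} gives $\int_0^ae\le\theta\int_0^a\min\{x,a-x\}^2dx=\theta a^3/12$. Dropping the part $r>0$ on the left of \eqref{eq:key} proves (ii).

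For $j=\gen$ and $a<0$, the right side of \eqref{eq:key} is at most $-\theta ta^2$. The left side is at least $-\theta|a|K((-\infty,0))$. This proves (iii).
\end{proof}

The next lemma separates the effect of large jumps.

\begin{lemma}\label{le:palm}
Let $j\in\{\gen,s\}$, and let the Borel set $\Lambda$ contain a neighborhood of $0$. Let $N$ and $W$ be the number and the sum of the jumps of $J_K$ outside $\Lambda$, and put $\lambda=\E N$. Let $X$ be either $J_\Lambda$ or $cZ+J_\Lambda$. Then
\[
\E[X\ell'(Y)]\le e^{-\lambda}\,\E[X\ell'(cZ+J_\Lambda-\E W)]+4\theta\lambda\operatorname{Var}X .
\]
\end{lemma}

\begin{proof}
We have $Y=cZ+J_\Lambda+W-\E W$. The function $\Psi(w)=\E[X\ell'(cZ+J_\Lambda+w-\E W)]$ is nonnegative, because $X$ is centered and $\ell'$ is nondecreasing. By the Mecke formula (Last and Penrose, 2017, Theorem~4.1),
\[
\E[\Psi(W);N\ge1]\le\E[N\Psi(W)]=\int_{\R\setminus\Lambda}\E[X\ell'(Y+a)]\,a^{-2}K(da).
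\]
For $a\in\supp K$, \eqref{eq:ebounds} gives $u''(a)\le2\theta$ and $\mathcal B_ru(a)\le4\theta$. By \eqref{eq:parts}, $\E[X\ell'(Y+a)]\le4\theta\operatorname{Var}X$. Adding the contribution $e^{-\lambda}\Psi(0)$ of $\{N=0\}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:es}: the general class}

Here $p\le0.05$ and $c^2+\kappa=1$. Put $\beta=\sqrt{(1-p)/p}\ge\sqrt{19}$ and $I=\E[Y;Y>t]$. By \eqref{eq:parts0} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
I=2\theta-c^2e''(0)\le\sqrt{p(1-p)},\qquad2\theta\kappa\le\sqrt{\kappa p(1-p)}.
\end{equation}
Since $e\ge0$ and $u(x)\ge x-t$, the quadratic $\theta x^2-(1-p)x+u(0)+t$ is nonnegative. Its discriminant condition, with $u(0)=I-pt$, reads
\begin{equation}\label{eq:disc}
t\ge\frac{1-p}{4\theta}-\frac{I}{1-p}.
\end{equation}

\emph{Step 1: $t\ge1.5\sqrt\kappa$.} By \eqref{eq:CS} and \eqref{eq:disc}, $t\ge\beta\sqrt\kappa/2-1/\beta$. This proves the claim if $\sqrt\kappa\ge0.34$. Otherwise $c>0.94$, and Cantelli's inequality gives
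\[
\Pb(Y>0.51)\ge\Pb(J_K\ge-0.34)\,\Pb(cZ>0.85)\ge\tfrac12\bar\Phi(0.91)>p .
\]
Hence $t>0.51>1.5\sqrt\kappa$.

\emph{Step 2: $K$ has no mass on $(-\infty,0]$.} Suppose that $k:=K((-\infty,0])>0$. By Lemma~\ref{le:contact}(iii), every nonpositive $r\in\supp K$ satisfies $|r|\le k/t$. Part~(i) of that lemma and Step~1 then give
\begin{equation}\label{eq:e2}
c^2e''(0)\le\frac{\theta k^2}{4t^2}\le\frac\theta9 .
\end{equation}
Thus $2\theta\le\frac{18}{17}I\le\frac{18}{17}\sqrt{p(1-p)}$, and \eqref{eq:disc} yields
\begin{equation}\label{eq:tbig}
t\ge\frac{17\beta}{36}-\frac1\beta>1.8,\qquad2\theta t\ge\frac{1-p}2-\frac{18p}{17}>0.42 .
\end{equation}

We next show that the positive jumps are either small or large. Let $a=xt>0$ lie in $\supp K$. By \eqref{eq:ebounds}, the integral in Lemma~\ref{le:contact}(ii) is at most $\theta k^2/t$. With \eqref{eq:e2}, this gives
\[
\frac{x^2(1-x/2)}{1+x/4}\le\frac{k^2}{t^4}<0.1 .
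\]
The left side is log-concave on $(0,2)$ and exceeds $0.11$ at $x=0.4$ and at $x=1.9$. So either $x>1.9$ or $x<0.4$. In the second case, $a^2\le1.375\,k^2/t^2\le0.43k$.

Take $\Lambda=(-\infty,1.9t]$, $X=cZ+J_\Lambda$ and $v=\operatorname{Var}X\ge k$. Every $r\in\Lambda\cap\supp K$ has $r^2\le0.43v$, so
\[
\operatorname{Var}(X^2)=2v^2+\int_\Lambda r^2K(dr)\le2.43v^2 .
\]
In the notation of Lemma~\ref{le:palm}, we have $\lambda\le(1.9t)^{-2}<0.09$ and $\tau:=t+\E W\ge t(1+1.9\lambda)$. Since $W\ge0$, we also have $\Pb(X>\tau)\le p$. By the Cauchy--Schwarz inequality,
\[
\tau\,\E[X;X>\tau]\le\E[X^2;X>\tau]\le v\big(p+1.56\sqrt{p(1-p)}\big)\le0.39v .
\]
On the other hand, \eqref{eq:parts0}, \eqref{eq:e2} and $k^2\le v$ give
\[
\E[X;Y>t]\ge2\theta v\Big(1-\frac1{8t^2}\Big)\ge0.96\cdot2\theta v .
\]
Lemma~\ref{le:palm} now implies
\[
0.39\ge2\theta\tau e^\lambda(0.96-2\lambda)\ge2\theta t\,(1+2.9\lambda)(0.96-2\lambda)\ge0.96\cdot2\theta t .
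\]
By \eqref{eq:tbig}, the right side exceeds $0.40$, a contradiction.

\emph{Step 3: a single jump scale.} Now $K$ is carried by $(0,\infty)$. Parts (i) and (ii) of Lemma~\ref{le:contact} give $t-a/2\le a/4$ for positive $a\in\supp K$. Thus $\supp K\subset[4t/3,\infty)$. We can write $Y=cZ+W-\E W$ with $W\ge0$, where, by Step~1,
\[
\E W=\int r^{-1}K(dr)\le\frac{3\kappa}{4t}\le\frac t3 .
\]
Therefore $f$ is strictly increasing on $(-\infty,-t/3]$, and $e''(x)=2\theta-f(t-x)$ is strictly increasing on $[4t/3,\infty)$. At the smallest point $a$ of $\supp K$, we have $e(a)=e'(a)=0$ and $e''(a)\ge0$. Hence $e>0$ on $(a,\infty)$, and $K=\kappa\delta_a$. \qed

\subsection{Proof of Theorem~\ref{th:es}: the symmetric class}

Here $p\le0.01$ and $z:=z_\alpha>2.326$. In this subsection and the next, we rescale $Y$ so that $t=1$. The symbols $c^2$ and $\kappa$ then denote the rescaled variances of the two components, which no longer sum to one.

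The following preliminary bounds hold for both $j=s$ and $j=us$. We have $\Pb(|cZ+y|>1)\ge\Pb(|cZ|>1)$ for every $y$, so $c\le1/z\le0.43$. Also, $c^2f(y)=\E[cZ;Y>y]$, and among events of given probability this expectation is largest for a tail event of $Z$. Hence
\begin{equation}\label{eq:iso}
cf(y)\le\varphi\big(\Phi^{-1}(\Pb(Y\le y))\big),\qquad y\in\R.
\end{equation}
Using \eqref{eq:parts0}, and the fact that $\varphi(z)/z-\bar\Phi(z)$ is decreasing, we obtain
\begin{equation}\label{eq:u0}
u(0)=\E[Y\ell'(Y)]-2p\le2\Big(\frac{\varphi(z)}z-p\Big)+2\theta\kappa\le0.003+2\theta\kappa .
\end{equation}
Finally, for $x\ge0$,
\begin{equation}\label{eq:window}
u(x)-u(0)=\E(x-|Y-1|)_+,\qquad u'(x)=\Pb(|Y-1|<x).
\end{equation}

\emph{Step 1: small and large jumps.} Let $j=s$. By \eqref{eq:parts0}, $2\theta\kappa\le\sqrt{2p\kappa}$, so $\theta^2\kappa\le p/2$. From $e\ge0$ and $u(x)\ge x-1$, we get
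\[
1\le4\theta(1+u(0))\le4.012\,\theta+4p .
\]
Thus $\theta\ge0.239$ and $\kappa\le0.088$. For positive $a\in\supp K$, Lemma~\ref{le:contact}(i)--(ii) and $e(a+r)\le\theta|ar|$ give
\[
a(1-3a/4)\le\kappa/2+2p/\theta<0.128 .
\]
So $a<0.15$ or $a>1.18$. Take $\Lambda=[-0.15,0.15]$ in Lemma~\ref{le:palm}. Then $\E W=0$ and $\lambda\le\kappa/1.18^2\le0.064$.

\emph{Step 2: $K(\Lambda)=0$.} Suppose otherwise. Lemma~\ref{le:contact}(i) and \eqref{eq:iso} give
\[
2\theta c^2-2c\varphi(z)\le c^2e''(0)\le\theta\,(0.15)^2/4 ,
\]
which forces $c\le0.14$. For $y\ge0$, we then have
\[
\E\ell'(cZ+y)=\Pb(|cZ-1|<y)\le0.02y+y^3 .
\]
Indeed, for $y\le0.5$, the density of $cZ$ on the window is below $0.01$. On $[0.5,0.8]$, the probability is at most $\bar\Phi(0.2/0.14)<1/8$. On $[0.8,1]$ it is at most $1/2$, and for $y\ge1$ the bound is trivial. The left side is odd in $y$, so
\[
\E[J_\Lambda\ell'(cZ+J_\Lambda)]\le0.02K(\Lambda)+\E J_\Lambda^4\le(0.02+3\kappa+0.15^2)K(\Lambda)\le0.31K(\Lambda).
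\]
Lemma~\ref{le:palm} with $X=J_\Lambda$, together with \eqref{eq:parts0}, gives $2\theta(1-2\lambda)\le0.31$. The left side exceeds $0.41$, a contradiction. Thus $Y=cZ+W$.

\emph{Step 3: location of the jumps.} Let $a=1+y>1.18$ lie in $\supp K$. Since $2\theta a=u'(a)\le1$, we have $a\le2.1$. By \eqref{eq:window} and $e(a)=e'(a)=0$,
\[
\E[1-|Y-1|;\ |Y-1|<a]=2\theta a-\theta a^2=\theta(1-y^2).
\]
Suppose that $y\le0.85$. The contribution of $\{|Y|<y\}$ to the left side vanishes by symmetry. On $\{Y>y\}$, bound the integrand by $Y$ if $N=0$ and by $1$ otherwise. This gives
\[
0.239(1-y^2)\le c\varphi(y/c)+\lambda/2\le0.172e^{-2.7y^2}+0.032 .
\]
As functions of $y^2$, the left side is affine and the right side is convex. The inequality fails at $y=0$ and at $y=0.85$, so it fails throughout. Hence $1.85<a\le2.1$, and $\lambda\le\kappa/1.85^2\le0.026$.

\emph{Step 4: a single jump scale.} Let $a_1$ and $a_2$ be the smallest and largest positive points of $\supp K$, and suppose that $\Delta:=a_2-a_1>0$. The set $D=\{y:a_1<|y-1|<a_2\}$ has length $2\Delta$. By \eqref{eq:window},
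\[
\Pb(Y\in D)=u'(a_2)-u'(a_1)=2\theta\Delta\ge0.478\Delta .
\]
The set $D$ is at distance at least $0.85$ from $0$, and at least $0.85-\Delta\ge0.6$ from the lattice $a_1\mathbb Z$. The sum $W$ is within $N\Delta$ of that lattice. We distinguish three cases.
\begin{itemize}
\item If $N=0$, the conditional density of $Y$ on $D$ is at most $\varphi(0.85/0.43)/0.43<0.14$.
\item If $1\le N\le0.3/\Delta$, then $W$ is at distance at least $0.3$ from $D$. The conditional density on $D$ is then at most $\varphi(1)/0.3<0.81$, whatever the value of $c$.
\item The event $\{N>0.3/\Delta\}$ has probability at most $\lambda\Delta/0.3$.
\end{itemize}
Therefore $\Pb(Y\in D)\le(0.28+1.62\lambda+\lambda/0.3)\Delta<0.41\Delta$, a contradiction. So $a_1=a_2$. \qed

\subsection{Proof of Theorem~\ref{th:es}: the symmetric unimodal class}

We keep the normalization $t=1$. Symmetric unimodal laws are closed under convolution, mixture and weak limits (Dharmadhikari and Joag-Dev, 1988). Hence $J_K$ and $Y$ are symmetric unimodal.

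Any centered symmetric unimodal $X$ can be written as $HU$, with $U$ uniform on $[-1,1]$, $H\ge0$ independent of $U$, and $\E H^2=3\operatorname{Var}X$. Conditioning on $H$ gives the Gauss-type bounds
\begin{equation}\label{eq:gauss}
\E(X-y)_+\le\frac{\operatorname{Var}X}{9y},\qquad\Pb(X>y)\le\frac{2\operatorname{Var}X}{9y^2},\qquad y>0 .
\end{equation}
Condition \eqref{eq:contact} now says that $\int_0^xe\ge0$ for all $x>0$, with equality at $x=\sqrt3|r|$ for $r\in\supp K$.

\emph{Step 1: bounds on $\theta$ and $\kappa$.} By \eqref{eq:parts0} and \eqref{eq:gauss},
\[
\theta\kappa=\E[J_K;Y>1]\le\inf_{y>0}\Big(py+\frac\kappa{9y}\Big)=\frac23\sqrt{p\kappa},
\]
so $\theta^2\kappa\le4p/9$. Since $u(x)\ge(x-1)_+$, the inequality $\int_0^xe\ge0$ implies
\[
u(0)+\frac{\theta x^2}3\ge\frac{(x-1)^2}{2x},\qquad x\ge1 .
\]
Take $x=3w$ with $w=1+\frac32u(0)$. The right side is then at least $2w/3+u(0)$. With \eqref{eq:u0}, we obtain
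\[
2/9\le\theta w\le1.0045\,\theta+4p/3 .
\]
Thus $\theta\ge0.207$ and $\kappa\le0.104$.

\emph{Step 2: little mass near $1$.} We claim that there are $x_0\in(0,1)$ and $\vartheta<\theta$ such that
\begin{equation}\label{eq:x0}
\Pb(|Y-1|<x)\le2\vartheta x\quad(0<x\le x_0),\qquad\Pb(Y>1-x_0)<2\theta x_0 .
\end{equation}

Suppose first that $c\le0.17$, so that $\operatorname{Var}Y\le0.133$. Take $x_0=0.2$. For $x\le x_0$ and $h\ge0$, we have $\Pb(|hU-1|<x)\le xh^2$. Indeed, this probability is zero for $h\le0.8$, at most $x/(2h)$ for $0.8<h<1$, and at most $x/h$ for $h\ge1$. Hence $\Pb(|Y-1|<x)\le3x\operatorname{Var}Y\le0.4x$. By \eqref{eq:gauss}, $\Pb(Y>0.8)<0.05<2\theta x_0$.

Suppose next that $c>0.17$, and take $x_0=0.4c$. By \eqref{eq:iso}, the map $y\mapsto\Phi^{-1}(\Pb(Y\le y))$ is $(1/c)$-Lipschitz. Therefore
\[
\Pb(Y>1-x_0)\le\bar\Phi(z-0.4)<0.028<2\theta x_0,\qquad
\Pb(|Y-1|<x)\le\bar\Phi(z-x/c)-\bar\Phi(z+x/c).
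\]
The last expression vanishes at $x=0$ and is convex on $[0,x_0]$, because $\varphi$ is convex on $[1,\infty)$. It is therefore at most $0.028x/x_0$. This proves \eqref{eq:x0}.

\emph{Step 3: a single jump scale.} By \eqref{eq:window},
\[
e'(x)=2\theta x-\Pb(|Y-1|<x),\qquad e''(x)=2\theta-f(1-x)-f(1+x).
\]
By \eqref{eq:x0}, $e'>0$ on $(0,x_0]$ and $e''(0)>0$. In particular, $0\notin\supp K$. If $e'(x)=0$ for some $x\in(x_0,1]$, unimodality gives
\[
2\theta x\le\Pb(Y>1-x_0)+(x-x_0)f(1-x)<2\theta x_0+(x-x_0)f(1-x).
\]
Then $f(1-x)>2\theta$, so $e''(x)<0$. Thus $e'$ has at most one zero in $(0,1]$, and it crosses zero downward there. On $[1,\infty)$, the function $e''$ is nondecreasing, so $e'$ is convex. It follows that $\{x>0:e'(x)\le0\}$ is an interval.

Consequently, on $(0,\infty)$ the function $e$ first increases strictly from $0$, is then nonincreasing, and finally increases strictly. Let $x=\sqrt3|r|$ with $r\in\supp K$. Then $\int_0^xe=0$, so $e$ is negative somewhere in $(0,x)$. Also $e(x)=0$, since $x$ minimizes this integral. Hence $x$ is the zero of $e$ on its final increasing branch, which is unique. So $|r|$ takes a single positive value on $\supp K$.

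In all three classes, $Y$ therefore has the law of $Y_a$ for some $a>0$. The asymptotic formula in Theorem~\ref{th:es} follows from Theorem~\ref{th:limit}(ii). \qed

\end{document}
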